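# Sharp Minimax Rates for Sparse Eigenspaces of Large Density Matrices under Sequential Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantum state tomography recovers a density matrix from measurements on identically prepared copies of a system. We study the leading eigenspace of a $d$-by-$d$ density matrix of bounded rank whose eigenvectors satisfy $\sum_x|q_x|^\delta\le\pi$, when each copy yields the $\pm1$ outcome of one Pauli observable. Cai, Kim and Wang found the minimax rate for the design that measures all observables equally often, assuming $\delta<2/3$ and small $\pi$. We remove these restrictions and then optimize the design. For every $\delta\in[0,2)$ and every number of copies, we determine the minimax rate over all sequential designs up to constant factors, provided that $\pi^{2/(2-\delta)}\ge(\log d)^{1+\kappa}$ for some $\kappa>0$. With the same number of copies, the factor $\log d$ in the earlier rate drops to $\log\pi$ or less. When $\pi$ is polylogarithmic in $d$, polylogarithmically many copies give consistency, whereas every non-adaptive design needs at least of order $d$.

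*Key words and phrases:* Adaptive design, minimax estimation, Pauli matrices, principal component analysis, quantum state tomography, sparsity.

## 1 Introduction

Building and testing a quantum device requires learning the states that it prepares. The state of $b$ qubits is a density matrix $\rho$ of dimension $d=2^b$, and every measurement consumes a copy of it. Since $d$ is exponentially large, it matters both which structure of $\rho$ is exploited and how the copies are allocated among the measurements.

For Pauli observables, Flammia et al. (2012) and Koltchinskii and Xia (2015) studied low-rank states, and Cai et al. (2016) studied states with sparse Pauli coefficients. Cai, Kim and Wang (2017), abbreviated CKW, considered low-rank states whose eigenvectors satisfy $\sum_x|q_x|^\delta\le\pi$; see also Cai et al. (2021). They measure each of the $d^2-1$ nontrivial observables $n$ times. Their main theorem shows that the iterative thresholding method of Ma (2013) estimates the leading eigenspace with squared error of order
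$$\pi\tau_n^{2-\delta},\qquad \tau_n^2=\frac{\log(d\vee n)}{nd},\tag{1.1}$$
if $0<\delta<2/3$, $\pi\tau_n^{1/2-3\delta/4}=O(1)$ and $n$ is large. They also give a matching lower bound for this design, under a further upper bound on $\pi$.

More recent work treats exactly sparse states with richer measurements. For a pure state with $s$ nonzero amplitudes, Sen (2026) attains squared error $\varepsilon$ from $\widetilde O(s/\varepsilon)$ copies using entangling gates. Lee, Jiang and Sharma (2026) record the outcome of every qubit, and their bound for a known basis becomes $O(s^8\log s/\varepsilon)$ in this case. Goldar et al. (2026) exhibit a particular family of states for which adaptive Pauli basis measurements give an exponential saving. These results do not determine what is possible in the class of CKW with two-outcome Pauli measurements.

This paper answers that question. Put $s=\pi^{2/(2-\delta)}$, $k=d\wedge s\varepsilon^{-\delta/(2-\delta)}$ and $D=d\wedge(k/\varepsilon)$. We show that a number of copies of order
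$$\frac k\varepsilon\left\{(d\wedge sk)+D\log\frac{ed}{k\vee(D/s)}\right\}\tag{1.2}$$
suffices for mean squared error of order $\varepsilon$. When $s\ge(\log d)^{1+\kappa}$, this number is necessary for every sequential design, including the logarithmic factor. We also find the rate for the design of CKW without their side conditions.

Our procedures use several known ideas. Measuring the diagonal first is the principle of threshold tomography (Binosi et al. (2024)), and our sampling step is a version of the selected-entry tomography of Lee, Jiang and Sharma (2026). Repeated elimination comes from distilled sensing and sequential halving (Haupt et al. (2011), Karnin et al. (2013)). The reconstruction is of Nyström type (Tropp et al. (2017)). The results for the design of CKW adapt standard sparse PCA arguments (Vu and Lei (2013), Yuan and Zhang (2013), Wang et al. (2014)). For adaptive lower bounds, coordinatewise testing is used by Arias-Castro et al. (2013) and truncated likelihood ratios by Simchowitz et al. (2018). The main new ingredients are a least favorable state spread over many amplitude scales and an equidistribution estimate for likelihood ratios that holds under every sequential design.

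Section 2 describes the measurements, and Section 3 gives the model and the procedures. Section 4 states the rates and their optimality. Section 5 treats the density matrix itself. The main proofs are in Section 6, and the technical steps are in the Appendix.

## 2 Quantum state tomography with Pauli measurements

### 2.1 Pauli matrices

Index the standard basis $\mathbf e_x$ of $\mathbb C^d$ by the group $G=\mathbb F_2^b$, and let $\chi_z(x)=(-1)^{z\cdot x}$. The Pauli matrices are given by
$$B_{a,z}\mathbf e_x=(\sqrt{-1})^{\#\{j:\,a_j=z_j=1\}}\chi_z(x)\,\mathbf e_{x+a},\qquad a,z\in G.$$
They are Hermitian, unitary and mutually orthogonal, so $\rho=d^{-1}\sum_{a,z}\operatorname{tr}(\rho B_{a,z})B_{a,z}$. Call the entries $\{(x+a,x):x\in G\}$ *stripe* $a$. Stripe $0$ is the diagonal. Since $B_{a,z}$ is supported on stripe $a$, the restriction of $\rho$ to that stripe is
$$d^{-1}\sum_z\operatorname{tr}(\rho B_{a,z})B_{a,z}.\tag{2.1}$$

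### 2.2 Measurement designs

Measuring a Pauli matrix $B$ on a fresh copy gives $Y\in\{-1,1\}$ with mean $\operatorname{tr}(\rho B)$. A *sequential design* with $N$ copies chooses $B_i$ as a function of $Y_1,\dots,Y_{i-1}$ and an independent random seed. It is *non-adaptive* if the choices depend on the seed only. The *uniform design* measures each $B\ne I$ exactly $n$ times, so that $N=n(d^2-1)$.

For $\mathcal A\subset G$ and $M\ge1$, the routine $\mathrm{Sample}(\mathcal A,M)$ draws $\lceil M\rceil|\mathcal A|$ independent uniform pairs $(a_i,z_i)\in\mathcal A\times G$. It measures each $B_{a_i,z_i}$ and returns
$$\tilde\rho=\lceil M\rceil^{-1}\sum_iY_iB_{a_i,z_i}.$$
By (2.1), $\tilde\rho$ is unbiased on the stripes in $\mathcal A$.

## 3 Eigenspace estimation

### 3.1 Model set-up

Fix $\delta\in[0,2)$, integers $1\le m\le r$, and $\Delta\in(0,1/m]$. Let $1\le\pi\le d^{1-\delta/2}$. At the upper endpoint there is no sparsity constraint. Let $\mathcal F$ be the set of density matrices of rank at most $r$ that have a spectral decomposition
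$$\rho=\sum_\nu\lambda_\nu q_\nu q_\nu^\dagger,\qquad\lambda_1\ge\lambda_2\ge\cdots,\qquad\sum_x|q_{\nu x}|^\delta\le\pi\ \text{ whenever }\lambda_\nu>0,$$
with the convention $0^0=0$. Let $\mathcal F_\Delta$ be the subset on which $\lambda_m-\lambda_{m+1}\ge\Delta$. The target is the span of $Q=(q_1,\dots,q_m)$, and $\sin(Q,\hat Q)$ is the diagonal matrix of sines of the canonical angles between the two spans.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_S$ for the projection onto the coordinates in $S$. Positive constants $c,C$ depend only on $\delta,r,\Delta$, and on $\kappa$ where it appears. The symbol $\asymp$ means equality up to such constants.

For $\varepsilon\in(0,1]$, define
$$s=\pi^{2/(2-\delta)},\quad k=d\wedge s\varepsilon^{-\delta/(2-\delta)},\quad t^2=\frac\varepsilon k,\quad D=d\wedge t^{-2},\quad\mathcal L=\log\frac{ed}{k\vee(D/s)}.$$
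Thus $s\le k\le D\le d$. About $s$ coordinates carry most of an eigenvector, $k$ coordinates matter at accuracy $\varepsilon$, and $t$ is the smallest relevant amplitude. Put
$$\Psi_U(\varepsilon)=t^{-2}d\log(ed/k),\qquad\Psi_S(\varepsilon)=t^{-2}\{(d\wedge sk)+D\mathcal L\}.$$
For either function, $\varepsilon\Psi(\varepsilon)$ is nondecreasing in $k$ and $D$, and hence nonincreasing in $\varepsilon$. Therefore
$$\Psi(w\varepsilon)\le\Psi(\varepsilon)/w\qquad(1\le w\le1/\varepsilon).\tag{3.1}$$
Let $\varepsilon_U(N)$ and $\varepsilon_S(N)$ be the respective solutions of $\Psi(\varepsilon)=N$, taken to be $1$ if $N\le\Psi(1)$. By (3.1), any $\varepsilon\in(0,1]$ with $\Psi(\varepsilon)\asymp N$ has the same order as the solution.

### 3.2 An estimator for the uniform design

Let $\hat\rho_0=d^{-1}(I+\sum_{B\ne I}\bar Y_BB)$, where $\bar Y_B$ is the average outcome for $B$. CKW initialize their iteration by diagonal thresholding. We start from ordinary PCA instead.

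**Algorithm 1 (Truncated orthogonal iteration).** Let $\hat Q$ consist of the $m$ leading eigenvectors of $\hat\rho_0$. Take $\varepsilon=\varepsilon_U(N)$ and $K=d\wedge\lceil C_0k\rceil$. Repeat the following $\lceil C_0\log(nd)\rceil$ times.

1. Orthonormalize the columns of $\hat\rho_0\hat Q$ to obtain $Z$.
2. Let $T$ index the $K$ rows of $Z$ of largest norm.
3. Orthonormalize the columns of $\Pi_TZ$ to obtain the new $\hat Q$.

### 3.3 A sequential procedure

We first find a matrix $U$, supported on a set $A$ of $O(s)$ rows, such that $\rho U$ nearly determines $\rho$. The rows of $\rho U$ in a candidate set $T$ involve only the stripes in $T+A$. Measurements therefore become cheaper as $T$ shrinks.

Below, $\tilde\rho$ is the output of the latest call to Sample. A request for more than $d$ indices returns all of $G$, and products with empty matrices are zero.

**Algorithm 2 (Pilot step).** Given $\varepsilon$, put $\ell=d\wedge s\varepsilon^{-\delta/4}$ and $\eta_0=C_2\sqrt\varepsilon$.

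1. Run $\mathrm{Sample}(\{0\},s^2\varepsilon^{-1}\log(ed/s))$. Let $S$ index the $\lceil4r\ell\rceil$ largest diagonal entries.
2. Run $\mathrm{Sample}(S+S,|S|/\varepsilon)$. Let $\hat V$ consist of those of the $r$ leading eigenvectors of $\Pi_S\tilde\rho\Pi_S$ whose eigenvalues exceed $8\sqrt r\,\eta_0$.
3. Let $A$ index the $\lceil C_1s\rceil$ rows of $\hat V$ of largest norm, and put $U=\Pi_A\hat V$.

**Algorithm 3 (Screening and reconstruction).** Let $K_0$ be the least power of two that is at least $d\wedge4r(k\vee(D/s))$, and let $K_j=2^{-j}K_0$.

1. If $D<d$, run $\mathrm{Sample}(\{0\},t^{-4}\mathcal L)$ and score each $y$ by $\tilde\rho_{yy}$. If $D=d$, run $\mathrm{Sample}(G,t^{-2}\mathcal L)$ and score $y$ by $\|\mathbf e_y^\dagger\tilde\rho U\|$. Let $T_0$ index the $K_0$ highest scores.
2. For each $j\ge1$ with $K_j\ge4rk$, run $\mathrm{Sample}(T_{j-1}+A,2j^2t^{-2})$. Let $T_j$ be the half of $T_{j-1}$ with the largest values of $\|\mathbf e_y^\dagger\tilde\rho U\|$.
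3. For the last set $T$, run $\mathrm{Sample}(T+A,t^{-2})$ and put $\hat\Theta=\Pi_T\tilde\rho U$.
4. Return $\check\rho=\hat\Theta\hat\Gamma$, where $\hat\Gamma$ solves the convex problem $\min_{\|\Gamma\|\le2}\|\hat\Theta-\Gamma^\dagger U^\dagger\hat\Theta\|$.

Independent runs are combined into a density matrix $\hat\rho$ as described in Section 6.1. The estimator $\hat Q$ consists of the $m$ leading eigenvectors of $\hat\rho$. The constants $C_0,C_1,C_2$ are fixed in the proofs.

## 4 Theory for the eigenspace estimators

### 4.1 Convergence rates

**Theorem 1.** *Under the uniform design, for all $n\ge1$, $d$ and $\pi$, there is an estimator with*
$$\sup_{\rho\in\mathcal F_\Delta}E\|\sin(Q,\hat Q)\|_F^2\le C\varepsilon_U(N).$$
*Algorithm 1 attains this bound when $n$ exceeds a constant $n_0$.*

**Theorem 2.** *For all $N\ge1$, $d$ and $\pi$, the procedure of Section 3.3 can be tuned to use at most $N$ copies and satisfy*
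$$\sup_{\rho\in\mathcal F_\Delta}E\|\sin(Q,\hat Q)\|_F^2\le C\varepsilon_S(N).$$

**Remark 1.** Algorithms 1–3 run in time polynomial in $d$ and $N$. The first term of $\Psi_S$ is the cost of estimating $k$ amplitudes at known positions. The second is the cost of finding those positions.

### 4.2 Optimality

**Theorem 3.** *Fix $\kappa>0$. There is a constant $d_0$ such that, for $d\ge d_0$, the risk $R=\sup_{\rho\in\mathcal F_\Delta}E\|\sin(Q,\hat Q)\|^2$ of any estimator satisfies the following.*

(a) *If $\pi\ge2$ and the design is uniform, then $R\ge c\,\varepsilon_U(N)$.*

(b) *If $s\ge(\log d)^{1+\kappa}$, then $R\ge c\,\varepsilon_S(N)$ for every sequential design with $N$ copies.*

(c) *If $s\ge(\log d)^{1+\kappa}$ and the design is non-adaptive, then $R\ge c\varepsilon$ for every $\varepsilon\in(0,1]$ such that $N\le cdk/\varepsilon$.*

Let $R_U$ and $R_S$ be the minimax risks for the uniform design and over all sequential designs, under either norm. At the budget of CKW they are explicit.

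**Corollary 1.** *Let $N=n(d^2-1)$ with $n\ge1$, and put*
$$L=\log\Big(e+\frac d{\pi(nd)^{\delta/2}}\Big),\qquad L'=L\wedge\log(es).$$
*Under the conditions of Theorem 3(a) and 3(b), respectively,*
$$R_U\asymp\frac1n\wedge\pi\Big(\frac L{nd}\Big)^{1-\delta/2},\qquad R_S\asymp\frac1n\wedge\pi\Big(\frac{L'\wedge\sqrt{nL'}}{nd}\Big)^{1-\delta/2}.$$

**Remark 2.** The condition in the lower bound of CKW implies $L\asymp\log d$. Then $R_U$ recovers their minimax rate, and $R_S$ is of smaller order whenever $\pi=d^{o(1)}$. For their example $\pi=\log d$ with $\delta>0$, Theorem 3(b) applies. If also $n\ge\log\log d$, the optimal design replaces $\log d$ by $\log\log d$, and no design does better.

**Remark 3.** Theorems 2 and 3 also cover $N<d^2-1$, where the uniform design cannot be run. For $\delta=0$ and $s/\varepsilon\le d^{0.99}$, the sample complexity is
$$\Psi_S(\varepsilon)\asymp\frac{s(d\wedge s^2)}\varepsilon+\frac{s^2\log d}{\varepsilon^2}.$$
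Every non-adaptive design needs at least of order $sd/\varepsilon$ copies.

**Remark 4.** As in CKW, the rank and the gap are fixed. Unlike their estimator, ours use the values of $\delta$ and $\pi$. When $s<(\log d)^{1+\kappa}$, Theorem 2 still holds, but we do not claim that it is sharp.

## 5 Reconstruction of low-rank density matrices

The same rates govern the estimation of $\rho$, with no condition on its eigenvalues.

**Theorem 4.** *The minimax risk $\inf_{\hat\rho}\sup_{\rho\in\mathcal F}E\|\hat\rho-\rho\|_F^2$ is at most $C\varepsilon_U(N)$ for the uniform design, and at most $C\varepsilon_S(N)$ for the design of Theorem 2. Under the conditions of Theorem 3(a), the first bound is sharp. Under those of Theorem 3(b), the second is sharp over all sequential designs.*

If $\hat Q$ consists of the leading eigenvectors of a Hermitian matrix $\hat\rho$, the Weyl and Davis–Kahan inequalities give, on $\mathcal F_\Delta$,
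$$\|\sin(Q,\hat Q)\|_F\le C\|\hat\rho-\rho\|.\tag{5.1}$$
The lower bounds in Theorem 4 therefore follow from Theorem 3. Its upper bounds are proved next, together with Theorems 1 and 2.

## 6 Proofs

### 6.1 Proofs of Theorems 1, 2 and 4

Let $j\ge s$. Outside its $\lceil j\rceil$ largest entries, $q_\nu$ has squared entries at most $(\pi/j)^{2/\delta}=s^{-1}(s/j)^{2/\delta}$. Its squared norm there is thus at most $(s/j)^{(2-\delta)/\delta}$. For $\delta=0$ it vanishes there. Taking unions over the $\nu$ with $\lambda_\nu>0$, and putting $\gamma=1/(128r)$, we obtain a constant $C_1$ and sets with
$$\begin{aligned}&|A^*|\le C_1s,&&\textstyle\sum_\nu\|(I-\Pi_{A^*})q_\nu\|^2\le\gamma,\\&|S^*|\le2r\ell,&&\textstyle\max_{x\notin S^*}\rho_{xx}\le\sqrt\varepsilon/s,\\&|T^*|\le2rk,&&\textstyle\max_\nu\|(I-\Pi_{T^*})q_\nu\|^2\le\varepsilon.\end{aligned}\tag{6.1}$$
In particular, $\|(I-\Pi_{T^*})\rho\|_F^2\le\sum_{x\notin T^*}\rho_{xx}\le\varepsilon$.

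**Proof of Theorem 1.** We may assume $\varepsilon=\varepsilon_U(N)<1$. Put $W=\hat\rho_0-\rho$ and $\|W\|_{(K)}=\max_{|S|\le K}\|\Pi_SW\Pi_S\|$. For a unit vector $v$ we have $\sum_B(v^\dagger Bv)^2=d$, so $v^\dagger Wv$ is sub-Gaussian with variance proxy $1/(nd)$. A union bound over supports and $1/4$-nets gives
$$P\big(nd\|W\|_{(K)}^2>C\{K\log(ed/K)+x\}\big)\le e^{-x},\qquad1\le K\le d.\tag{6.2}$$
Thus $E\|W\|_{(K)}^2\le C\varepsilon$ whenever $K=O(k)$.

Let $\hat\rho$ minimize $\|\hat\rho_0-\hat\rho\|_{(4rk)}$ over the compact set $\mathcal F$. Compressing $\rho$ and $\hat\rho$ to the union of their sets $T^*$ changes each by at most $2\sqrt\varepsilon$ in norm. Hence $\|\hat\rho-\rho\|\le4\sqrt\varepsilon+2\|W\|_{(4rk)}$. The difference has rank at most $2r$, so this proves the first bound in Theorem 4. By (5.1), it also proves the first claim of Theorem 1.

Now consider Algorithm 1. Fix a small constant $\omega$, on which the constants $C$ in the recursion below do not depend. Take $C_0\ge2r(1+\omega^{-2})$. We have $1/(nd)\le\varepsilon\le2/n$. For $n\ge n_0$, it follows that $\sqrt\varepsilon\le\omega^2$, and (6.2) gives $\|W\|\le\omega^2$ outside an event of probability $O(\varepsilon)$. We work off that event.

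Let $P=QQ^\dagger$ and $\psi=\|(I-P)\hat Q\|_F$. Suppose $\psi\le\omega$, which holds initially by (5.1). The least singular value of $\hat\rho_0\hat Q$ is at least $\lambda_m\sqrt{1-\omega^2}-\omega^2$. Hence $Z=\hat\rho_0\hat QR_0$ with $\|R_0\|\le(1+C\omega)/\lambda_m$. Put $X=\Pi_{T^*}P\rho\hat QR_0$. Since $\lambda_{m+1}/\lambda_m\le1-\Delta$, every $S\supset T^*$ satisfies
$$\|\Pi_SZ-X\|_F\le(1+C\omega)(1-\Delta)\psi+C(\sqrt\varepsilon+\|\Pi_SW\hat Q\|).$$
In particular, $\|Z-X\|_F\le C\omega$.

Take $S=T\cup T^*$. Each row of $Z$ in $T^*\setminus T$ is no larger than each row in $T\setminus T^*$, where $X$ vanishes. By the choice of $C_0$, $\|\Pi_SZ-\Pi_TZ\|_F\le\omega\|\Pi_SZ-X\|_F$. So $\Pi_TZ$ has least singular value at least $1-C\omega$. Also $\|(I-P)X\|_F\le C\sqrt\varepsilon$. For small $\omega$, the next iterate therefore satisfies
$$\psi'\le(1-\Delta/2)\psi+C(\sqrt\varepsilon+\|\Pi_SW\hat Q\|)\le\omega.$$
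From the second iteration onward, $\|\Pi_SW\hat Q\|\le\|W\|_{(3K)}$. Iterating and applying (6.2) completes the proof. ∎

The next two propositions are proved in Appendix A.1.

**Proposition 1.** *For $\rho\in\mathcal F$, with probability at least $0.95$ the output of Algorithm 2 admits a matrix $\Gamma$ with $\|\Gamma\|\le2$ and $\|\rho-\rho U\Gamma\|\le C\sqrt\varepsilon$.*

**Proposition 2.** *For $\rho\in\mathcal F$, conditionally on any output of Algorithm 2, $E\|\hat\Theta-\rho U\|_F^2\le C\varepsilon$.*

**Proof of Theorem 2.** We first count copies. Algorithm 2 uses at most $C\Psi_S(\varepsilon)$, because
$$s\log(ed/s)\le D\log(ed/D)\le D\mathcal L,\qquad\ell\le k,\qquad d\wedge\ell^2\le d\wedge sk.$$
Steps 1 and 3 of Algorithm 3 use at most $Ct^{-2}D\mathcal L$ and $Ct^{-2}(d\wedge sk)$. Step 2 occurs only if $D/s>k$, and then uses at most $Ct^{-2}sK_0\sum_jj^22^{-j}\le Ct^{-2}D$.

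Write $X\approx X'$ if $\|X-X'\|\le C\sqrt\varepsilon$, and put $\Theta=\rho U$. By the two propositions and Markov's inequality, with probability at least $0.9$ we have $\rho\approx\Theta\Gamma$ and $\hat\Theta\approx\Theta$. Taking adjoints gives $\rho\approx\Gamma^\dagger U^\dagger\rho$, and so $\Theta\approx\Gamma^\dagger U^\dagger\Theta$. The minimality of $\hat\Gamma$ then gives $\Theta\approx\hat\Gamma^\dagger U^\dagger\Theta$. Consequently
$$\rho\approx\Theta\Gamma\approx\hat\Gamma^\dagger U^\dagger\Theta\Gamma\approx\hat\Gamma^\dagger U^\dagger\rho=\hat\Gamma^\dagger\Theta^\dagger\approx\check\rho^{\,\dagger}.$$
As $\check\rho$ has rank at most $r$, we get $\|\check\rho-\rho\|_F\le C_3\sqrt\varepsilon$ with probability at least $0.9$.

We pass to expectations by the usual median and Lepski devices. For each $j\ge0$ with $\varepsilon_j=2^j\varepsilon\le1$, make $\lceil C(j+1)\rceil$ independent runs at accuracy $\varepsilon_j$. Let $\check\rho_j$ be an output within Frobenius distance $2C_3\sqrt{\varepsilon_j}$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, $\|\check\rho_j-\rho\|_F\le3C_3\sqrt{\varepsilon_j}$ except with probability $4^{-j}$.

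Choose the least $j$ such that $\|\check\rho_j-\check\rho_i\|_F\le6C_3\sqrt{\varepsilon_i}$ for all $i\ge j$. Let $\hat\rho$ be the Frobenius projection of this $\check\rho_j$ onto the convex set of density matrices. If all levels $i\ge j$ succeed, the error is at most $9C_3\sqrt{\varepsilon_j}$. Thus, for every level $j$,
$$P(\|\hat\rho-\rho\|_F^2>81C_3^2\varepsilon_j)\le2\cdot4^{-j}.$$
The squared error never exceeds $2$, so summation gives $E\|\hat\rho-\rho\|_F^2\le C\varepsilon$.

By (3.1), all runs together use at most $C_4\Psi_S(\varepsilon)$ copies, with $C_4\ge1$. Take $\varepsilon=C_4\varepsilon_S(N)$ if this is less than $1$. Otherwise any estimator will do. This proves the second bound in Theorem 4, and (5.1) gives Theorem 2. ∎

### 6.2 Proof of Theorem 3

It suffices to treat $m=r=1$. Indeed, let $\Sigma$ be a fixed diagonal density matrix on $\lceil\log_2r\rceil$ qubits with an admissible spectrum, and consider the states $qq^\dagger\otimes\Sigma$. A measurement of $B\otimes B'$ is simulated by measuring $B$ on $qq^\dagger$ and multiplying by an independent sign of mean $\operatorname{tr}(\Sigma B')$. This preserves spectral distances between eigenspaces and the type of the design. It changes the dimension and the rates only by constant factors.

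We may assume that $I$ is never measured. We may also round an estimator to the nearest member of a finite family of candidates, which multiplies the loss by at most $4$. For real unit vectors the loss is $1-(q^Tq')^2$. For signs with means $\beta$ and $\beta'$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\beta\,\|\,\beta')\le(\beta-\beta')^2/(1-\beta'^2).\tag{6.3}$$
Fix $c_0\le10^{-4}$ with $c_0^{1-\delta/2}\le1/2$, and note that $kt^\delta\le\pi$.

#### 6.2.1 The uniform design

This is the argument of CKW with the exact logarithm retained. Put $\varepsilon=\varepsilon_U(N)$, $k_1=1\vee c_0k$ and $g=c_1\varepsilon$, with $c_1$ small. By Lemma A.5 of Vu and Lei (2013), there is a family of real unit vectors $v$ on $G\setminus\{0\}$ with at most $k_1$ nonzero entries, pairwise squared distances at least $1/4$, and log-cardinality at least $ck_1\log(ed/k_1)$. The vectors $q=\sqrt{1-g}\,\mathbf e_0+\sqrt g\,v$ satisfy the sparsity constraint because $\pi\ge2$. Their pairwise losses are at least $g/8$.

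Compare each with the law that has mean $1-g$ for diagonal Pauli matrices and mean $0$ for the others. By (6.3), the diagonal matrices contribute at most $ndg$ to the divergence. The others contribute at most $nd(1-\sum_xq_x^4)\le2ndg$. Since $ndg\le2c_1k\log(ed/k)$, Fano's lemma proves (a). ∎

#### 6.2.2 Sequential designs

Assume $s\ge(\log d)^{1+\kappa}$ and $d\ge d_0$, and let $\varepsilon\in(0,1]$.

**Proposition 3.** *If $N\le ct^{-2}(d\wedge sk)$, then $R\ge c\varepsilon$. For non-adaptive designs, $N\le ct^{-2}d$ suffices.*

**Proposition 4.** *If $N\le ct^{-2}D\mathcal L$, then $R\ge c\varepsilon$.*

Proposition 3 contains (c). For (b), take $\varepsilon=c'\varepsilon_S(N)$ with $c'$ small. Then $N\le c'\Psi_S(\varepsilon)$ by (3.1), so one of the two propositions applies.

Let $k'$ be the largest power of two not exceeding $c_0k$. Both proofs use vectors
$$q=\alpha u+t\sum_{y\in T}\sigma_y\mathbf e_y,\qquad\alpha=\sqrt{1-|T|t^2},\quad\sigma_y=\pm1.\tag{6.4}$$
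Here $u$ is a nonnegative unit vector with at most $c_0s$ nonzero entries, $T$ is disjoint from its support, and $|T|\le k'$. Then $\sum_x|q_x|^\delta\le(c_0s)^{1-\delta/2}+c_0kt^\delta\le\pi$. Moreover $|q^\dagger Bq-u^\dagger Bu|\le2\sqrt{c_0}\le1/50$.

**Proof of Proposition 3.** Changing $\sigma_y$ does not affect diagonal measurements. On a stripe $a\ne0$ it changes the mean by at most $4t|q_{y+a}|$. If $u^\dagger Bu=0$, the resulting divergence is at most $17t^2q_{y+a}^2$.

Let $s'$ be the largest power of two not exceeding $c_0s\wedge(d/k')$. Then $s'\le k'$ and $c(d\wedge sk)\le s'k'\le d$. Identify a subgroup of $G$ with $H\times F$, where $|H|=s'$ and $F$ is the field with $k'$ elements. Let $\varphi:F\to H$ be a linear surjection. Take $u$ constant on $H\times\{0\}$ and
$$T=\{(\varphi(w^3),w):w\in F\setminus\{0\}\}.$$

Consider $a=(a_1,a_2)$ with $a_2\ne0$. On this stripe $u^\dagger Bu=0$, and exactly one $y\in T$ has $y+a\in H\times\{0\}$. The map $w\mapsto(w+a_2)^3+w^3$ is a quadratic polynomial, so it is at most two-to-one (Nyberg (1994)). Hence at most $2k'/s'$ points $y\in T$ have $y+a\in T$, and
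$$\sum_{y\in T}q_{y+a}^2\le(1+2k't^2)/s'\le2/s'.$$
For all other $a\ne0$ this sum vanishes.

By the chain rule, the divergence caused by changing $\sigma_y$, averaged over $y\in T$, is at most $68Nt^2/(s'k')$. This is small under the hypothesis. By Pinsker's inequality and Assouad's lemma, any estimator gets a constant fraction of uniformly random signs wrong in expectation. The loss at Hamming distance $h$ is at least $2t^2h$, so $R\ge ck't^2\ge c\varepsilon$.

For a non-adaptive design, take $u=\mathbf e_0$ and let $T$ be a uniformly random $k'$-subset of $G\setminus\{0\}$. For each $a\ne0$ we have $E_T\sum_{y\in T}q_{y+a}^2\le3k'/d$. Hence some $T$ has average divergence at most $51Nt^2/d$, and we conclude in the same way. ∎

For Proposition 4 we spread $u$ over many amplitude scales.

**Lemma 1.** *There are $J\ge c\log s$ and disjoint sets $A_1,\dots,A_J\subset G$ of sizes $h_j=8b\,2^{J+j}$ with the following properties, where $A=\bigcup_jA_j$ and $\varrho=2^{-J/2}$.*

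(i) $|A|\le c_0s\wedge d^{1/5}$.

(ii) $|h_j^{-1}\sum_{x\in A_j}\chi_z(x)|\le\varrho$ *for all $j$ and all $z\ne0$.*

(iii) $|A\cap(A+a)|\le2$ *for all $a\ne0$.*

*Proof.* Let $J$ be the largest integer with $16b\,4^J\le c_0s\wedge d^{1/5}$. The hypothesis on $s$ gives $J\ge c\log s$. Draw all the points independently and uniformly. By Hoeffding's inequality, (ii) fails with probability at most $2Jde^{-8b}$. The probability that some two or four of the points sum to zero is at most $2|A|^4/d$. Outside this event the points are distinct and (iii) holds. The two probabilities sum to less than $1$ for $d\ge d_0$. ∎

**Proof of Proposition 4.** Let $u$ equal $(Jh_j)^{-1/2}$ on $A_j$ and vanish off $A$. By Lemma 1, $|u^\dagger Bu|\le\varrho$ for every $B\ne I$. Both $\varrho$ and $t\le s^{-1/2}$ are as small as we wish when $d_0$ is large.

Let $\eta\le1/84$ be a small constant, and put $\tau=\eta\mathcal L$. Suppose that $N\le\eta^2t^{-2}D\mathcal L$. Then
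$$Nt^4\le\eta\tau,\qquad Nt^2/d\le\eta\tau D/d.\tag{6.5}$$

In (6.4), take all signs positive and let $T$ be a uniformly random $k'$-subset of $G\setminus A$. The rounded estimator is a $k'$-set $\hat T$, and its loss is at least $t^2|T\setminus\hat T|$. Choose $y$ uniformly from $T$ and condition on $T_0=T\setminus\{y\}$. Then $y$ is uniform on $G_0=G\setminus(A\cup T_0)$, and $|G_0|\ge d/2$. It suffices to show that $y\in\hat T$ with probability at most $1/2$.

*Step 1: truncated laws.* Put $v=\alpha u+t\sum_{x\in T_0}\mathbf e_x$ and $\beta(B)=v^\dagger Bv$. Both $\beta(B)$ and the true means lie in $[-1/2,1/2]$. Let $P_*$ be the law of the data when the means are $\beta(B)$.

Write $B_i=B_{a_i,z_i}$, and let $n_i(a)$ be the number of the first $i$ steps that use stripe $a$. For any $y\in G$, call step $i$ *live* for $y$ if
$$\max_{a\ne0}t^2u_{y+a}^2n_i(a)\le1\qquad\text{and}\qquad\sum_{a\ne0}t^2u_{y+a}^2n_i(a)\le\tau.$$
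This is determined before $Y_i$ is observed. Let $F_y$ be the event that some step is not live. Define
$$\mu_i(y)=\begin{cases}t^2\chi_{z_i}(y),&a_i=0,\\2t\alpha\operatorname{Re}(\mathbf e_y^\dagger B_iu)\,\mathbf 1\{i\text{ is live for }y\},&a_i\ne0.\end{cases}$$
Let $P_y$ be the law with conditional means $\beta(B_i)+\mu_i(y)$. We have $|\mu_i(y)|\le1/4$. Also $\sum_i\mu_i(y)^2\le5\tau$, and the off-diagonal steps contribute at most $4\tau$ to this sum.

The likelihood ratio of $P_y$ with respect to $P_*$ after $i$ steps is
$$\Lambda_i(y)=\prod_{l\le i}\{1+\mu_l(y)\xi_l\},\qquad\xi_l=\frac{Y_l}{1+Y_l\beta(B_l)}.$$
Under $P_*$, the $\xi_l$ are conditionally centered and bounded by $2$. By Hoeffding's lemma, $\Lambda_i(y)^p\exp\{-2p^2\sum_{l\le i}\mu_l(y)^2\}$ is a supermartingale for $p\ge1$. Thus
$$E_*\Lambda_N(y)^p\le e^{10p^2\tau}.\tag{6.6}$$
Let $\operatorname{av}_y$ denote the average over $G$. For any events $\mathcal E_y$, the Cauchy–Schwarz inequality gives
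$$\operatorname{av}_yP_y(\mathcal E_y)\le e^{20\tau}\{\operatorname{av}_yP_*(\mathcal E_y)\}^{1/2}.\tag{6.7}$$
Since $e^\tau\le(ed/k)^\eta$, it follows that
$$\operatorname{av}_yP_y(y\in\hat T)\le e^{20\tau}(c_0k/d)^{1/2}\le\sqrt{ec_0}.\tag{6.8}$$

The next lemma shows that truncation rarely occurs. It is proved in Appendix A.2.

**Lemma 2.** *If $\eta$ is small enough and then $d_0$ is large enough, $\operatorname{av}_yP_y(F_y)\le1/10$.*

*Step 2: comparison with the true law.* For $y\in G_0$, let $P_y'$ use the true means on live steps and the means of $P_y$ on the other steps. It agrees with the true law on $F_y^c$. Its conditional means differ from those of $P_y$ by at most $2t^2\mathbf 1\{y+a_i\in T_0\}$. By (6.3), (6.5) and (6.7),
$$\frac1d\sum_{y\in G_0}\mathrm{KL}(P_y\|P_y')\le6t^4\sum_i\operatorname{av}_yP_y(y+a_i\in T_0)\le6\eta\tau e^{20\tau}\Big(\frac{c_0k}d\Big)^{1/2}\le6\eta\sqrt{ec_0}.$$
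The true probability of $\{y\in\hat T\}$ is at most $P_y(y\in\hat T)+P_y(F_y)+\mathrm{TV}(P_y,P_y')$. By (6.8), Lemma 2 and Pinsker's inequality, its average over $G_0$ is at most
$$2\sqrt{ec_0}+1/5+(6\eta\sqrt{ec_0})^{1/2}<1/2.\qquad∎$$

### 6.3 Proof of Corollary 1

For $1\le w\le L$, put $\varepsilon=n^{-1}\wedge\pi\{w/(nd)\}^{1-\delta/2}$ and $x=d/\{\pi(nd)^{\delta/2}\}$. If $x\le1$, then $w\asymp1$, $\varepsilon=1/n$ and $k\asymp d$. If $x>1$, then $\varepsilon\asymp w^{1-\delta/2}/(nx)$ and $k\asymp d/(xw^{\delta/2})$. In both cases $t^2\asymp w/(nd)$ and $\log(ed/k)\asymp L$.

Taking $w=L$ gives $\Psi_U(\varepsilon)\asymp nd^2$. Taking $w=L'\wedge\sqrt{nL'}$ gives $D\asymp d(1\wedge(n/w))$. Since $w\le\log(es)$, it also gives $\mathcal L\asymp L'$. Hence $D\mathcal L\asymp dw$ and $\Psi_S(\varepsilon)\asymp nd^2$. The corollary follows from (3.1) and Theorems 1–3. ∎

## A Appendix

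### A.1 Proofs of Propositions 1 and 2

Let $u,v$ have norm at most $1$, with $\operatorname{supp}u+\operatorname{supp}v\subset\mathcal A$. Then $|u^\dagger B_{a,z}v|\le1$, and Parseval's identity gives
$$\sum_ad^{-1}\sum_z|u^\dagger B_{a,z}v|^2=\sum_{a,x}|u_{x+a}|^2|v_x|^2\le1.$$
By (2.1) and Bernstein's inequality, the output of $\mathrm{Sample}(\mathcal A,M)$ satisfies
$$P\big(|u^\dagger(\tilde\rho-\rho)v|>C\{\sqrt{x/M}+x/M\}\big)\le Ce^{-x},\qquad x>0.\tag{A.1}$$

**Lemma 3.** *Let $w_y\ge0$, $y\in T$, have real estimates whose errors obey the tail bound (A.1). Let $T'$ index the $K$ largest estimates, and suppose that $M\ge l:=\log(e|T|/K)$. Fix $I_1,I_2\subset T$ with $|I_2|\le K/2$. Then, for $p=1,2$,*
$$E\sum_{y\in I_1\setminus T'}w_y^p\le C|I_1|\Big\{(l/M)^{p/2}+\min\Big(\max_{x\in T\setminus I_2}w_x^p,\ \frac1K\sum_{x\in T\setminus I_2}w_x^p\Big)\Big\}.$$

*Proof.* Let $\omega_x$ be the absolute errors. If $y\notin T'$ and $x\in T'\setminus I_2$, then $w_y\le\omega_y+\omega_x+w_x$. Raise this to the power $p$ and average over the at least $K/2$ such $x$. We have $E\omega_y^2\le C/M$. With $h=Cl/M$, integration of (A.1) gives
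$$E\sum_{x\in T'}\omega_x^2\le Kh+\sum_{x\in T}E(\omega_x^2-h)_+\le CKl/M.$$
Summing over $y\in I_1\setminus T'$ proves the claim, with Jensen's inequality when $p=1$. ∎

**Proof of Proposition 1.** If $S\ne G$, apply Lemma 3 with $w_x=\rho_{xx}$, $p=1$, $I_1=A^*$ and $I_2=S^*$. This gives $E\sum_{x\in A^*\setminus S}\rho_{xx}\le C\sqrt\varepsilon$, which is trivial if $S=G$.

Write $\rho_S=\Pi_S\rho\Pi_S$, and define $\tilde\rho_S$ likewise from Step 2. A net argument with (A.1) gives $E\|\tilde\rho_S-\rho_S\|\le C\sqrt\varepsilon$. For large $C_2$, with probability at least $0.95$,
$$\sum_{x\in A^*\setminus S}\rho_{xx}\le\gamma\eta_0,\qquad\|\tilde\rho_S-\rho_S\|\le\eta_0.$$
We work on this event.

Let $V$ consist of the $q_\nu$ with $\lambda_\nu>\eta_0$, and let $\rho^+$ be the corresponding part of $\rho$. Put $A^\circ=A^*\cap S$. By (6.1) and the last display, $\|(I-\Pi_{A^\circ})V\|_F^2\le2\gamma$.

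Since $\|\tilde\rho_S-\Pi_S\rho^+\Pi_S\|\le2\eta_0$, the eigenvalue equation shows that each column $\hat v$ of $\hat V$ is within $1/(4\sqrt r)$ of some vector $\Pi_SVw$. Because $V^\dagger\Pi_SV\succeq(1-2\gamma)I$, we have $\|w\|\le2$. Hence
$$\|(I-\Pi_{A^\circ})\hat v\|\le2\sqrt{2\gamma}+\frac1{4\sqrt r}=\frac1{2\sqrt r}.$$
By the choice of $A$, $\|(I-\Pi_A)\hat V\|_F^2\le1/4$. Therefore $\hat V^\dagger U\succeq\frac34I$.

Define
$$\Gamma_0=\Pi_SV(V^\dagger\Pi_SV)^{-1}V^\dagger,\qquad\Gamma_1=(\hat V^\dagger U)^{-1}\hat V^\dagger.$$
Since $V^\dagger\Gamma_0=V^\dagger$, we have $\rho\Gamma_0\approx\rho\approx\Gamma_0^\dagger\rho$. By Weyl's inequality, the discarded eigenvalues of $\tilde\rho_S$ lie in $[-\eta_0,8\sqrt r\eta_0]$. Thus $\rho_S\approx\tilde\rho_S\hat V\hat V^\dagger$, and $\hat V^\dagger U\Gamma_1=\hat V^\dagger$ gives $\rho_S\approx\rho_SU\Gamma_1$. The rows of $U$ and $\Gamma_0$ vanish outside $S$, so
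$$\rho\approx\Gamma_0^\dagger\rho_S\Gamma_0\approx\Gamma_0^\dagger\rho U\Gamma_1\Gamma_0\approx\rho U\Gamma_1\Gamma_0.$$
Finally, $\|\Gamma_1\Gamma_0\|\le\frac43(1-2\gamma)^{-1/2}\le2$. ∎

**Proof of Proposition 2.** Let $\theta_y=\mathbf e_y^\dagger\rho U$. Since $\|U\|\le1$, we have $\|\theta_y\|^2\le\rho_{yy}$. The rows outside $T^*$ therefore have total squared norm at most $\varepsilon$.

We bound the rows of $T^*$ discarded in each round by Lemma 3, conditionally on the past. Both $I_1$ and $I_2$ are taken to be the surviving part of $T^*$. Step 1 discards nothing if $K_0=d$. Otherwise use $w_y=\rho_{yy}$ and $p=1$ when $D<d$, and $w_y=\|\theta_y\|$ and $p=2$ when $D=d$. In either case the expected discarded squared norm is at most $Ck(t^2+\varepsilon/K_0)$.

In round $j$ of Step 2, the corresponding bound is $Ck(t^2/j^2+\varepsilon/K_j)$. These bounds sum to at most $C\varepsilon$, because the $K_j$ decrease geometrically and remain at least $4rk$. The last set has $|T|<8rk$, so by (A.1) its rows are estimated with total mean squared error at most $Ckt^2=C\varepsilon$. ∎

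### A.2 Proof of Lemma 2

We keep the notation of Proposition 4. Since $\mathcal L\le\log(ed/D)+\log s$, one of these two terms is at least $\mathcal L/2$.

Suppose first that $\mathcal L\le2\log(ed/D)$. On $F_y$, the sum $\sum_{a\ne0}t^2u_{y+a}^2n_N(a)$ exceeds $\tau\wedge1$. Its average over $y$ is at most $Nt^2/d$. By (6.5) and Markov's inequality, $\operatorname{av}_yP_*(F_y)\le\eta e^\tau D/d$. Then (6.7) gives
$$\operatorname{av}_yP_y(F_y)\le(ed/D)^{42\eta}(\eta D/d)^{1/2}\le\sqrt{e\eta},$$
which is at most $1/10$ for small $\eta$.

From now on, assume $\tau\le2\eta\log s$. For $a\ne0$, let $P_y^a$ be defined like $P_y$, but with $\mu_i(y)$ replaced by $0$ whenever $a_i=a$. Put
$$X_{a,j}=1\wedge\frac{t^2n_N(a)}{Jh_j},\qquad\bar\Lambda=\operatorname{av}_y\Lambda_N(y).$$
The first of the next two lemmas removes the observations on stripe $a$. The second shows that the remaining observations cannot single out the set $a+A_j$.

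**Lemma 4.** *For $a\ne0$, $y\in a+A_j$ and $l\in\{1,2\}$, we have $E_yX_{a,j}^l\le CE_y^aX_{a,j}^l$, with $C$ an absolute constant.*

*Proof.* The likelihood ratio $M_i$ of $P_y$ with respect to $P_y^a$ is the product of the factors $1+\mu_{i'}(y)\xi_{i'}$ over the steps $i'\le i$ on stripe $a$. The definition of a live step gives $\sum_{i:a_i=a}\mu_i(y)^2\le4X_{a,j}$.

Let $\varsigma$ be the first time that $M_i\ge2$. Then $M_\varsigma\le3$ on $\{\varsigma\le N\}$, and so
$$E_yX_{a,j}^l\le2E_y^aX_{a,j}^l+3P_y^a(\varsigma\le N).$$
The stopped martingale has quadratic variation at most $64X_{a,j}$. By the Markov and Burkholder inequalities,
$$P_y^a(\varsigma\le N)\le E_y^a|M_{\varsigma\wedge N}-1|^{2l}\le CE_y^aX_{a,j}^l.\qquad∎$$

**Lemma 5.** *If $\eta$ is small enough and $d_0$ is large enough, then for all $a\ne0$, all $j$, and every statistic $Z\in[0,1]$,*
$$\frac1{h_j}\sum_{y\in a+A_j}E_y^aZ\le E_*[(\bar\Lambda+2)Z]+s^{-2}.$$

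*Proof.* Let $\nu_1$ and $\nu_2$ be the uniform probability measures on $a+A_j$ and on $G$, and put $\nu=\nu_1+\nu_2$. Let $f_i(y)$ be the likelihood ratio of $P_y^a$ with respect to $P_*$ after $i$ steps. It satisfies (6.6), and it equals $\Lambda_i(y)$ for $y\notin a+A$. Define
$$g_i(z)=\nu_1(f_i\chi_z)-\nu_2(f_i\chi_z),\qquad V_i^2=\nu\big(\max_{l\le i}f_l^2\big),\qquad K=\varrho^{-1/4},\qquad\theta=6\varrho^{1/4}.$$
For large $d_0$ we have $\theta\le1/2$ and $V_0\le K$. Lemma 1(ii) gives $|g_0(z)|\le\varrho\le\theta$ for all $z$. Let $\varsigma$ be the first time that $V_i>K$. Each likelihood factor is at most $3/2$, so $V_i\le2K$ for $i\le\varsigma\wedge N$. Steps 1–3 concern only such $i$.

*Step 1: few coefficients are large.* Suppose that $|\nu_1(f_i\chi_z)|>\theta/2$ for $n_1$ values of $z$. Sum these characters with suitable signs. The Cauchy–Schwarz inequality and Lemma 1(ii) give
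$$n_1\theta/2\le2K(n_1+n_1^2\varrho)^{1/2}.$$
This forces $n_1\le1/\varrho$. The same argument applies to $\nu_2$. Hence
$$\#\{z:|g_i(z)|>\theta\}\le2/\varrho.\tag{A.2}$$

*Step 2: increments.* Write $g_i(z)-g_{i-1}(z)=\xi_iw_i(z)$, with $w_i$ predictable. If $a_i=a$, then $w_i=0$. If $a_i=0$, then $w_i(z)=t^2g_{i-1}(z+z_i)$.

Otherwise $|w_i(z)|\le\zeta_i:=\nu(f_{i-1}|\mu_i|)$. In this case $\mu_i$ is supported on $a_i+A$, and Lemma 1(i) and (iii) give
$$\nu(a_i+A)\le2/h_j+|A|/d\le\varrho^2.$$
Thus $\zeta_i^2\le\varrho^2\nu(f_{i-1}^2\mu_i^2)$. It follows that $\zeta_i\le\varrho K\le\theta$ and $\sum_i\zeta_i^2\le4\tau\varrho^2K^2\le\tau\theta^2$.

Set $\alpha_i$ equal to $0$, $t^2$ or $\zeta_i/\theta$ in the three cases. Then $\alpha_i$ is predictable and, by (6.5),
$$|w_i(z)|\le\alpha_i\{|g_{i-1}(z+z_i)|+\theta\},\qquad\alpha_i\le1,\qquad\sum_{i\le\varsigma\wedge N}\alpha_i^2\le2\tau.\tag{A.3}$$

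*Step 3: a potential function.* Fix $p\ge4$. Let $\phi(x)=(|x|-\theta)_+^p$ and
$$\Phi_i=\theta^p/\varrho+\sum_z\phi(g_i(z)),$$
so that $\Phi_0=\theta^p/\varrho$. Expand $\phi(g_i(z))$ to first order about $g_{i-1}(z)$. The linear terms are conditionally centered under $P_*$.

The remainder vanishes unless $|g_{i-1}(z)|>\theta$ or $|g_i(z)|>\theta$. By (A.2), this leaves at most $4/\varrho$ values of $z$. Since $\phi''(x)\le p^2|x|^{p-2}$, (A.3) bounds each remainder by
$$C_p\alpha_i^2\{\phi(g_{i-1}(z))+\phi(g_{i-1}(z+z_i))+\theta^p\},$$
where $C_p$ denotes constants depending only on $p$. Summing over $z$ gives
$$E_*[\Phi_i\mid\text{past}]\le(1+C_p\alpha_i^2)\Phi_{i-1}\qquad\text{on }\{i\le\varsigma\}.$$
So $\Phi_i\exp(-C_p\sum_{l\le i}\alpha_l^2)$, stopped at $\varsigma$, is a supermartingale. Hence $E_*\Phi_{\varsigma\wedge N}\le e^{C_p\tau}\theta^p/\varrho$.

*Step 4: conclusion.* Let $\mathcal B=\{\varsigma\le N\}\cup\{|g_N(0)|>1\}$. Jensen's inequality, Doob's inequality and (6.6) give
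$$P_*(\varsigma\le N)\le K^{-p}E_*V_N^p\le C_pe^{10p^2\tau}\varrho^{p/4}.$$
On the rest of $\mathcal B$ we have $\Phi_{\varsigma\wedge N}\ge2^{-p}$. By Step 3, $P_*(\mathcal B)\le C_pe^{C_p\tau}\varrho^{p/4-1}$. The Cauchy–Schwarz inequality and (6.6) then give
$$E_*[\nu_1(f_N)\mathbf 1_{\mathcal B}]\le C_pe^{C_p\tau}\varrho^{p/8-1/2}.$$
Since $\varrho\le s^{-c}$, we can fix $p$ so that $\varrho^{p/8-1/2}\le s^{-4}$. Next choose $\eta$ so that $e^{C_p\tau}\le s^{2\eta C_p}\le s$, and then $d_0$ so that $C_p\le s$. The last expectation is now at most $s^{-2}$.

Off $\mathcal B$,
$$\nu_1(f_N)\le\nu_2(f_N)+1\le\bar\Lambda+\nu_2(f_N\mathbf 1_{a+A})+1\le\bar\Lambda+K\varrho+1\le\bar\Lambda+2.$$
The left side of the lemma equals $E_*[\nu_1(f_N)Z]$, so the lemma follows. ∎

**Completion of the proof of Lemma 2.** On $F_y$, either $X_{a,j}=1$ for some pair $(a,j)$ with $y\in a+A_j$, or the sum of $X_{a,j}$ over these pairs exceeds $\tau$. Hence
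$$\mathbf 1_{F_y}\le\sum_{a\ne0}\ \sum_{j:\,y\in a+A_j}\big(X_{a,j}^2+X_{a,j}/\tau\big).$$
Put $x=t^2n_N(a)/J$. Because the $h_j$ double, on every sample path
$$\sum_jh_jX_{a,j}\le Jx,\qquad\sum_jh_jX_{a,j}^2=\sum_j\min(h_j,x^2/h_j)\le4x.$$
The second bound is where the $J$ scales gain a logarithmic factor.

Now apply Lemmas 4 and 5, using $E_*\bar\Lambda=1$, $\sum_an_N(a)=N$ and $\sum_jh_j\le s$. We obtain
$$\operatorname{av}_yP_y(F_y)\le C\frac{Nt^2}d\Big(\frac1J+\frac1\tau\Big)+\frac Cs\Big(1+\frac1\tau\Big)\le C\eta+\frac C{\eta s}.$$
The last inequality uses (6.5) and $\eta\le\tau\le2\eta\log s\le CJ$. The constant $C$ does not depend on $\eta$. Taking $\eta$ small and then $d_0$ large makes the right side at most $1/10$. ∎
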